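# The capacity of one measured junction for partition-based distributed Kalman filtering of parallel unstable units

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much instability the partition-based distributed Kalman filter of Li, Law and Yin can track when $n\ge2$ linear units without sensors discharge into one measured junction without hold-up. Suppose that all eigenvalues of unit $i$ are unstable, and let $M_i$ be the modulus of their product. First, for every coupling strength and every constant tuning, stability requires $\sum_i(1-M_i^{-2})<1+\prod_iM_i^{-1}$. With any constant gains that keep each local filter stable, it still requires $\sum_i(1-M_i^{-1})<1+\prod_iM_i^{-1}$. Second, both bounds are exact: every vector $(M_i)$ that they allow is attained by real units of order at most two with suitably placed frequencies. For many mildly unstable units, the two limits on total entropy are $0.7388$ and $1.2785$ nats per sample. The centralized Kalman filter has no such limit. We then show that, under weak coupling, fast sampling leaves a sharp trade-off between growth rates and natural frequencies. Finally, an example shows that four sensors can serve arbitrarily many, arbitrarily unstable units.

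**Keywords:** Distributed state estimation, partition-based Kalman filter, weak coupling, Mahler measure, fundamental limitation

## Introduction

Process plants often contain parallel units whose outlets are mixed before anything is measured. A partition-based estimator assigns one small filter to each unit, so these filters must all draw on the same downstream sensor. Each of them treats the whole innovation as evidence about its own unit. Their corrections can therefore add up to an overcorrection, even when each filter is stable on its own.

In Li et al [1], a distributed Kalman filter (DKF) and its extended version (DEKF) were derived in which a local estimator uses the measurements of the subsystems that it feeds. A unit without a sensor can thus be estimated. Stability was proved under a weak-coupling assumption, and decompositions with small interactions were recommended. The plants studied here lie outside the hypotheses of that theorem. We ask how far any extension of it to such plants can go.

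Other stability results do not settle this question. In Farina and Carli [2], small-gain and matrix-inequality conditions were obtained for a filter whose corrections travel downstream. In Hu et al [3], boundedness of a distributed Riccati recursion was characterized for a filter that corrects each subsystem with its own sensors. Neither filter corrects an unmeasured unit at the top of a flowsheet. In Pogorelyuk et al [4] and Cheng et al [5], block-diagonal and localized filters were analyzed as perturbations of uncoupled filters. Here the uncoupled plant is undetectable, so that approach is not available.

Limits on total instability are known for channels with a bounded signal-to-noise ratio [6] and for estimation over multiple access channels [7]. A related tracking capacity arises in consensus-based filtering [8]. Those limits come from restricted communication. In our setting, every local filter receives the measurement and all predictions exactly.

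In this paper, we obtain exact limits in three steps: 1) for units whose modes are all unstable, we bound the instability that can be tracked by the DKF, and by any constant gains with stable local filters; 2) we prove that every point allowed by either bound is attained by some plant; 3) we find the corresponding sharp bound for the DKF under fast sampling and weak coupling.

The first step is a determinant test in the spirit of Niederlinski [9]. The second is the main one. A small determinant guarantees only one stable eigenvalue, but it does so for every placement of the units' frequencies. We show that this forces some placement to have all its eigenvalues stable. The argument applies a covering lemma to the simplex of gaps between frequencies, a device familiar from fair division [10]. Our four-sensor example borrows the equally spaced modes used for feedback coding in Ardestanizadeh et al [11].

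## Preliminaries

### Notation

The imaginary unit is $\mathrm j$. The symbols $\mathrm{col}$ and $\mathrm{diag}$ denote stacked and block-diagonal matrices. A matrix is *Schur* if its eigenvalues lie in the open unit disc, and *antistable* if they lie outside the closed unit disc. Its *Mahler measure* is the product of $|\lambda|$ over the eigenvalues with $|\lambda|>1$. The logarithm of this measure is its *entropy*. Eigenvalues and zeros are counted with multiplicity. Sums and products over $i$ run from $1$ to $n$.

### System description

The plant has $n\ge2$ units and a junction, which is subsystem $0$:

$$
x^i_{k+1}=A_ix^i_k+w^i_k,\qquad
x^0_{k+1}=\varepsilon\sum_i c_ix^i_k+w^0_k,\qquad
y_k=x^0_k+v_k. \tag{1}
$$

Here $x^0_k$ and $y_k$ are scalars, $c_i$ is a row vector, and $\varepsilon>0$ is the coupling strength. All matrices are real.

**Assumption 1.** *Each pair $(A_i,c_i)$ is observable. Each $A_i$ has no eigenvalue on the unit circle and at least one outside it.*

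Assumption 1 holds throughout. Let $M_i>1$ be the Mahler measure of $A_i$, and put $b_i=1/M_i$ and $M=\prod_iM_i$. Let $N$ be the total number of unstable eigenvalues of the units.

If no two units share an unstable eigenvalue, the Hautus test shows that (1) is detectable. The centralized Kalman filter is then stable, however large $n$ and the $M_i$ are.

### Distributed Kalman filter algorithm

Write (1) as $x_{k+1}=Ax_k+w_k$, $y_k=Cx_k+v_k$, and let the subscript $[:,i]$ select the columns of subsystem $i$. The filter of [1] is

$$
\hat x_{k|k-1}=A\hat x_{k-1|k-1},\qquad
\hat x^i_{k|k}=\hat x^i_{k|k-1}+L_{i,k}(y_k-C\hat x_{k|k-1}). \tag{2}
$$

With $P=P_{i,k-1|k-1}$ and $Z=CA_{[:,i]}PA_{ii}^{\mathrm T}+C_{[:,i]}Q_i$, its gains follow from

$$
\begin{aligned}
L_{i,k}&=Z^{\mathrm T}\big(CA_{[:,i]}PA_{[:,i]}^{\mathrm T}C^{\mathrm T}+C_{[:,i]}Q_iC_{[:,i]}^{\mathrm T}+R\big)^{-1},\\
P_{i,k|k}&=A_{ii}PA_{ii}^{\mathrm T}+Q_i-L_{i,k}Z.
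\end{aligned} \tag{3}
$$

A *tuning* is a choice of constant positive definite weights $Q_i$, $R$ and positive definite initial covariances.

For a unit, $CA_{[:,i]}=\varepsilon c_i$ and $C_{[:,i]}=0$. Hence (3) is the Riccati recursion of the Kalman predictor for $(A_i,\varepsilon c_i)$, and the following standard facts apply.

**Lemma 1** (Anderson and Moore [12], Chapter 4). *For each unit, $\varepsilon^2P_{i,k|k}/R$ converges to the unique positive definite solution of*

$$
X_i=A_i(X_i^{-1}+c_i^{\mathrm T}c_i)^{-1}A_i^{\mathrm T}+\varepsilon^2Q_i/R. \tag{4}
$$

*With $\gamma_i=1+c_iX_ic_i^{\mathrm T}$, the scaled gain $\varepsilon L_{i,k}$ converges to $\ell_i=A_iX_ic_i^{\mathrm T}/\gamma_i$, and $A_i-\ell_ic_i$ is Schur. For $|z|=1$,*

$$
\gamma_i\big|1+c_i(zI-A_i)^{-1}\ell_i\big|^2
=1+\frac{\varepsilon^2}{R}\big\|c_i(zI-A_i)^{-1}Q_i^{1/2}\big\|^2. \tag{5}
$$

### Problem formulation

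Let $e^i_k=x^i_k-\hat x^i_{k|k}$. Without noise, the innovation in (2) equals $\varepsilon\sum_ic_ie^i_{k-1}$. The junction error is a multiple of the innovation and does not feed back. At the limiting gains, the errors of the units satisfy $e_k=Fe_{k-1}$, where

$$
F=\mathbf A-\ell c,\qquad \mathbf A=\mathrm{diag}\{A_i\},\quad
\ell=\mathrm{col}\{\ell_i\},\quad c=[c_1\ \cdots\ c_n]. \tag{6}
$$

We call the filter *stable* if $F$ is Schur. Since the gains converge, this is equivalent to uniform exponential stability of the noise-free error.

We also consider (2) with arbitrary constant real gains $L_i=\ell_i/\varepsilon$, which may be designed from the model of the whole plant. Such gains are *locally stable* if every block $F_{ii}=A_i-\ell_ic_i$ is Schur. This is the property supplied by Proposition 2 of [1], on which the stability proof there is built.

**Definition 1.** *The capacity region $\mathcal C_{\mathrm K}$ consists of the vectors $(M_1,\dots,M_n)$ for which the DKF is stable for some antistable units with these measures, some coupling strength and some tuning. The region $\mathcal C_{\mathrm L}$ is defined in the same way, with arbitrary locally stable constant gains in place of (3).*

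Our objective is to determine both regions.

## Error dynamics for the distributed filter

Define

$$
a_i(z)=\det(zI-A_i),\qquad p_i(z)=\det(zI-F_{ii}),\qquad a=\prod_ia_i.
$$

The matrix determinant lemma gives $p_i/a_i=1+c_i(zI-A_i)^{-1}\ell_i$. Applying it also to (6), we obtain, for any gains,

$$
\det(zI-F)=a(z)\Big[1-\sum_i\Big(1-\frac{p_i(z)}{a_i(z)}\Big)\Big]. \tag{7}
$$

We need two properties of the Kalman gains. Both are classical for a single loop, and we include short proofs.

**Proposition 1.** *Let the gains be those of Lemma 1.*

*(a) If $A_i$ is antistable, then $0<\det F_{ii}/\det A_i\le b_i^2$.*

*(b) For a fixed tuning, $p_i\to a_iW_i$ coefficientwise as $\varepsilon\to0$, where*

$$
W_i(z)=\prod_{\lambda}\frac{z-1/\bar\lambda}{z-\lambda} \tag{8}
$$

*and $\lambda$ runs over the unstable eigenvalues of $A_i$. Moreover, $W_i(0)=b_i^2$, and $|W_i|\le b_i$ on the closed unit disc.*

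**Proof.** (a) Since $F_{ii}=A_i(I-X_ic_i^{\mathrm T}c_i/\gamma_i)$, we have $\det F_{ii}/\det A_i=1/\gamma_i$. Dropping the last term of (4) and taking determinants gives $\det X_i\ge M_i^2\det X_i/\gamma_i$. Hence $\gamma_i\ge M_i^2$.

(b) From (8), $W_i(0)=b_i^2$ and $|W_i|=b_i$ on the unit circle. The bound on the disc follows from the maximum principle.

The polynomials $p_i$ are monic with roots in the disc, so their coefficients are bounded. By (5), $\gamma_i|p_i|^2=|a_i|^2+O(\varepsilon^2)$ on the circle. The mean of $|p_i|^2$ there is at least one, so $\gamma_i$ is bounded too. Thus, for any limit point $p$ of $p_i$, the ratio $|p|/|a_i|$ is a positive constant on the circle.

The function $p/(a_iW_i)$ therefore has no zeros or poles in $|z|\ge1$, has constant modulus on the circle, and equals one at infinity. It is identically one. $\square$

Factor $a=a^{\mathrm s}a^{\mathrm u}$ into its monic stable and unstable parts. By (7) and Proposition 1, as $\varepsilon\to0$,

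$$
\det(zI-F)\to a^{\mathrm s}(z)\chi(z),\qquad
\chi=a^{\mathrm u}\Big[1-\sum_i(1-W_i)\Big]. \tag{9}
$$

The polynomial $\chi$ is monic of degree $N$ and does not depend on the tuning. The gains $L_i$ grow like $1/\varepsilon$, so weakening the coupling does not make the interaction between the filters vanish.

## Stability analysis

### Necessary conditions

The two capacity inequalities are

$$
\sum_i\big(1-M_i^{-2}\big)<1+\frac1M, \tag{10}
$$

$$
\sum_i\big(1-M_i^{-1}\big)<1+\frac1M. \tag{11}
$$

**Theorem 1.** *Consider the plant (1).*

*(a) If the units are antistable and the DKF is stable for some coupling strength and tuning, then (10) holds.*

*(b) If the units are antistable and some locally stable constant gains make $F$ Schur, then (11) holds.*

*(c) Allow the units to have stable modes as well. If (10) is strictly reversed, then for every tuning and all sufficiently small $\varepsilon$, $F$ has an eigenvalue outside the closed unit disc.*

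**Proof.** For antistable units, put $d_i=\det F_{ii}/\det A_i$. Setting $z=0$ in (7) gives

$$
|\det F|=M\Big|\sum_i(1-d_i)-1\Big|.
$$

If $F$ is Schur, it follows that $\sum_i(1-d_i)<1+1/M$. In case (a), Proposition 1 gives $d_i\le b_i^2$. In case (b), $|\det F_{ii}|<1$ gives $d_i<b_i$.

In case (c), $|\chi(0)|=M\big(\sum_i(1-b_i^2)-1\big)>1$. Thus $\chi$ has a root of modulus greater than one, and the claim follows from (9). $\square$

### Attainability of the bounds

Let $\Delta=\{\delta\in\mathbb R^{n-1}:\delta_g\ge0,\ \sum_g\delta_g=1\}$.

**Lemma 2** (Knaster, Kuratowski and Mazurkiewicz [13]). *Let $K_1,\dots,K_{n-1}$ be closed subsets of $\Delta$. If each $\delta\in\Delta$ belongs to some $K_g$ with $\delta_g>0$, then these sets have a common point.*

We apply this lemma to pieces of a Nyquist curve. Consider functions $D_\delta(s)$ and real frequencies $\omega_1(\delta)\le\dots\le\omega_n(\delta)$, defined for $\delta\in\Delta$, with three properties.

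- **(P1)** Each $D_\delta$ is holomorphic on a neighborhood of $\{\operatorname{Re}s\le0\}$, and $D_\delta(s)$ is jointly continuous in $(\delta,s)$ for $\operatorname{Re}s<0$.
- **(P2)** The frequencies are continuous in $\delta$, and $\omega_g=\omega_{g+1}$ whenever $\delta_g=0$.
- **(P3)** There is $\eta_0>0$ such that $\operatorname{Re}D_\delta(-\eta+\mathrm j\omega_i(\delta))<0$ for all $\delta$, all $i$ and all $\eta\in(0,\eta_0]$.

Call $\eta\in(0,\eta_0]$ *regular* for $\delta$ if $D_\delta(-\eta+\mathrm j\omega)\ne0$ for $\omega_1\le\omega\le\omega_n$. For such $\eta$, the curve

$$
\omega\mapsto D_\delta(-\eta+\mathrm j\omega),\qquad \omega_g\le\omega\le\omega_{g+1},
$$

has both ends in the open left half-plane. Close it with a straight segment, and let $\mathrm{ind}_g(\delta,\eta)$ be its winding number about zero.

**Lemma 3.** *Under (P1)–(P3), $\mathrm{ind}_g(\delta,\eta)$ has a constant value $\mathrm{ind}_g(\delta)$ for all sufficiently small $\eta$. If $\sum_g\mathrm{ind}_g(\delta)>0$ for every $\delta\in\Delta$, then there is a point $\delta$ at which $\delta_g>0$ and $\mathrm{ind}_g(\delta)\ge1$ for every $g$.*

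**Proof.** By (P1) and (P3), $D_\delta$ has finitely many zeros in the rectangle $-\eta_0\le\operatorname{Re}s\le0$, $\omega_1\le\operatorname{Im}s\le\omega_n$. So all small $\eta$ are regular.

For regular $\eta'<\eta$, consider the rectangle

$$
-\eta<\operatorname{Re}s<-\eta',\qquad \omega_g<\operatorname{Im}s<\omega_{g+1}.
$$

By (P3), its horizontal sides are mapped into the open left half-plane. The argument principle then shows that it contains exactly $\mathrm{ind}_g(\delta,\eta')-\mathrm{ind}_g(\delta,\eta)$ zeros. This proves the first claim, and also

$$
\mathrm{ind}_g(\delta)\ge\mathrm{ind}_g(\delta,\eta)\quad\text{for every regular }\eta. \tag{12}
$$

Let $O_g=\{\delta:\mathrm{ind}_g(\delta)\ge1\}$. Given $\delta\in O_g$, choose a regular $\eta$ with $\mathrm{ind}_g(\delta,\eta)\ge1$. By continuity, this $\eta$ is regular at all nearby points and gives the same winding number there. By (12), those points belong to $O_g$. Hence $O_g$ is open in $\Delta$.

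The sets $O_g$ cover $\Delta$ by hypothesis, and $O_g\subset\{\delta_g>0\}$ by (P2). Shrink this finite open cover to a closed cover with $K_g\subset O_g$. Lemma 2 gives a point common to all the $K_g$. $\square$

**Theorem 2.** *Let $n\ge2$ and $M_1,\dots,M_n>1$.*

*(a) If (10) holds, there are real antistable units of order at most two, with these measures, such that for every tuning the DKF is stable for all sufficiently small $\varepsilon$.*

*(b) If (11) holds, there are real antistable units of order at most two, with these measures, and locally stable constant gains that make $F$ Schur.*

*Consequently, $\mathcal C_{\mathrm K}$ and $\mathcal C_{\mathrm L}$ are exactly the subsets of $(1,\infty)^n$ defined by (10) and (11).*

**Proof.** Choose numbers $t_i$ such that

$$
\frac1{1+b_i}<t_i\le1,\qquad \sum_it_i(1-b_i^2)<1+\frac1M. \tag{13}
$$

In case (a), take $t_i=1$. In case (b), take $t_i$ close to $1/(1+b_i)$. In both cases,

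$$
\sum_it_i(1-b_i^2)>\sum_i(1-b_i)\ge1-\prod_ib_i.
$$

Together with (13), this gives

$$
M\Big|1-\sum_it_i(1-b_i^2)\Big|<1. \tag{14}
$$

*Step 1: a family of plants.* For $\delta\in\Delta$, set $\omega_1=0$ and $\omega_{g+1}=\omega_g+\pi\delta_g$, so that $\omega_n=\pi$. Define

$$
a_1=z-M_1,\qquad a_n=z+M_n,\qquad
a_i=z^2-(1+M_i)z\cos\omega_i+M_i\quad(1<i<n).
$$

For $0<\omega_i<\pi$, the Jury test applied to the reversed quadratic shows that both roots of $a_i$ lie outside the closed disc. At $\omega_i=0$ or $\pi$, the quadratic factors as $(z\mp1)(z\mp M_i)$. In all cases, $a=\prod_ia_i$ has degree $2n-2$, has no root in the open disc, and satisfies $|a(0)|=M$.

For every $i$, put

$$
W_i(z)=b_i\,\frac{M_iz^2-(1+M_i)z\cos\omega_i+1}{z^2-(1+M_i)z\cos\omega_i+M_i}.
$$

For $0<\omega_i<\pi$, this is (8). At $\omega_i=0$ or $\pi$, a common factor cancels and leaves (8) for the single eigenvalue $\pm M_i$. So $W_i$ is always holomorphic on the closed disc, with $|W_i|\le b_i$ and $W_i(0)=b_i^2$. Define

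$$
\Phi_\delta(z)=1-\sum_it_i\big(1-W_i(z)\big),\qquad D_\delta(s)=\Phi_\delta(e^s).
$$

Properties (P1) and (P2) hold.

*Step 2: property (P3).* Direct calculation gives

$$
\frac{b_i+W_i}{b_i-W_i}
=\frac{M_i+1}{M_i-1}\cdot\frac{(z-e^{\mathrm j\omega_i})(z-e^{-\mathrm j\omega_i})}{1-z^2}.
$$

Let $z=re^{\mathrm j\omega_i}$ with $0<r<1$. Then $|z-e^{\mathrm j\omega_i}|=1-r$, and

$$
|z-e^{-\mathrm j\omega_i}|=|1-re^{2\mathrm j\omega_i}|\le|1-z^2|+r(1-r)\le2|1-z^2|.
$$

Since $|b_i-W_i|\le2$, we obtain $|b_i+W_i(z)|\le4(1-r)(M_i+1)/(M_i-1)$. Every term $1-W_l$ has positive real part, so dropping the terms with $l\ne i$ gives

$$
\operatorname{Re}\Phi_\delta(re^{\mathrm j\omega_i})
\le1-t_i(1+b_i)+4(1-r)\frac{M_i+1}{M_i-1}.
$$

By (13), this is negative for $r$ near one, uniformly in $\delta$.

*Step 3: from one stable root to all of them.* The polynomial $a\Phi_\delta$ is monic of degree $2n-2$. By (14), its constant term has modulus less than one. Hence $\Phi_\delta$ has a zero in the open disc for every $\delta$.

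The angles $\pm\omega_i$ divide the circle $|z|=e^{-\eta}$ into arcs. Conjugate arcs have equal winding numbers because $\Phi_\delta$ has real coefficients. The closing segments together form a loop in the left half-plane, whose winding number is zero. Taking $\eta$ small, we find that the number of zeros of $\Phi_\delta$ in the open disc is

$$
2\sum_{g=1}^{n-1}\mathrm{ind}_g(\delta).
$$

This sum is therefore positive for every $\delta$. Lemma 3 gives a point at which all gaps are positive and there are at least $2n-2$ zeros in the open disc. At this point, every $a_i$ has all its roots outside the closed disc, and $a\Phi_\delta$ has all its roots in the open disc.

*Step 4: the gains.* At that point, take real observable pairs $(A_i,c_i)$ with characteristic polynomials $a_i$. In case (a), $a\Phi_\delta$ is the limit in (9), which proves the claim.

In case (b), use pole placement to choose $\ell_i$ with $p_i=a_i(1-t_i+t_iW_i)$. By (7), $F$ is Schur. On the unit circle, $|t_iW_i|=t_ib_i>1-t_i$. By Rouché's theorem, $1-t_i+t_iW_i$ has as many zeros in the disc as $W_i$, namely $\deg a_i$. Thus each $F_{ii}$ is Schur.

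The description of the two regions now follows from Theorem 1. $\square$

**Corollary 1.** *Consider antistable units with $\log M_i\le\tau$, and let $n$ be arbitrary. As $\tau\to0$, the suprema of the total entropy $\log M$ over $\mathcal C_{\mathrm K}$ and $\mathcal C_{\mathrm L}$ tend to $H_{\mathrm K}\approx0.7388$ and $H_{\mathrm L}\approx1.2785$, where*

$$
2H_{\mathrm K}=1+e^{-H_{\mathrm K}},\qquad H_{\mathrm L}=1+e^{-H_{\mathrm L}}.
$$

**Proof.** For $m\in\{1,2\}$ and $0\le x\le\tau$, we have $mx(1-\tau)\le1-e^{-mx}\le mx$. Substitute $x=\log M_i$ in (10) and (11), and apply Theorem 2. $\square$

**Remark 1.** The proof in [1] uses a block-diagonal quadratic Lyapunov function. The stable filters of Theorem 2 admit no constant function of this kind. To see this, take unstable eigenvectors $u_1,u_2$ of two units, scaled so that $c_1u_1+c_2u_2=0$. Then $F$ maps $\mathrm{col}\{u_1,u_2,0,\dots\}$ to $\mathrm{col}\{\lambda_1u_1,\lambda_2u_2,0,\dots\}$. This increases every positive definite block-diagonal Hermitian form.

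**Remark 2.** The instability carries over to the DEKF. Let a twice continuously differentiable process rest at an equilibrium with linearization (1). The recursion for the estimates and covariances has a fixed point with zero innovation. Its Jacobian there is block triangular, and its spectrum contains that of $F$. The fixed point is therefore unstable whenever $F$ has an eigenvalue of modulus greater than one.

### Fast sampling

Faster sampling brings every $M_i$ close to one, so (10) eventually holds. A second limit then takes over.

Let $A_i=\exp(h\mathcal A_i)$, where $h$ is the sampling period. Suppose that $(\mathcal A_i,c_i)$ is real and observable, and that $\mathcal A_i$ has no eigenvalue on the imaginary axis and at least one to its right. Assumption 1 then holds for small $h$. With $\mu$ running over the unstable eigenvalues of $\mathcal A_i$, define

$$
\sigma_i=\sum_\mu\mu,\qquad J_i=\sum_\mu\mu^3,\qquad \sigma=\sum_i\sigma_i,
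$$

and

$$
\Omega=\frac13\sum_i(\sigma_i^3-J_i),\qquad
\Gamma=\frac13\sum_i\sigma_i(\sigma-\sigma_i)(7\sigma-5\sigma_i)>0.
$$

Here $\sigma_i$ is the entropy of unit $i$ per unit time. A first-order unit contributes nothing to $\Omega$. A unit with characteristic polynomial $s^2-\sigma_is+\omega_i^2$ contributes $\sigma_i\omega_i^2$.

**Theorem 3.** *Consider (1) with such sampled units.*

*(a) If $\Omega<\Gamma$, then for every sufficiently small $h$ and every tuning, the DKF is unstable for all sufficiently small $\varepsilon$.*

*(b) Let $\sigma_1,\dots,\sigma_n>0$ and $\Omega>\Gamma$ be given. There are real units of order at most two, with these values, such that for every sufficiently small $h$ and every tuning, the DKF is stable for all sufficiently small $\varepsilon$.*

**Proof.** Substitute $z=1+hs$ in (9). As $h\to0$, the monic polynomial $h^{-N}\chi(1+hs)$ converges coefficientwise to

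$$
\chi_{\mathrm c}(s)=D(s)\prod_i\prod_\mu(s-\mu),\qquad
D=1-\sum_i(1-V_i),\qquad V_i(s)=\prod_\mu\frac{s+\bar\mu}{s-\mu}.
$$

By continuity of roots, it suffices in (a) to find a root of $\chi_{\mathrm c}$ in the open right half-plane. In (b), it suffices to place all its roots in the open left half-plane.

Write $\chi_{\mathrm c}=s^N+\alpha_1s^{N-1}+\alpha_2s^{N-2}+\alpha_3s^{N-3}+\cdots$, with missing coefficients equal to zero. Since the units are real, $\log V_i=2\sigma_i/s+2J_i/(3s^3)+O(s^{-5})$ at infinity. With $J=\sum_iJ_i$, this gives

$$
D=1+\frac{2\sigma}{s}+\frac{2\sum_i\sigma_i^2}{s^2}+\frac{4\sum_i\sigma_i^3+2J}{3s^3}+O(s^{-4}).
$$

Let $S_m$ be the sum of the $m$th powers of the roots of $\chi_{\mathrm c}$. The coefficients of $s^{-1}$ and $s^{-3}$ in $\log D$ are $\sigma-S_1$ and $(J-S_3)/3$. Hence

$$
S_1=-\sigma,\qquad S_3=-J-4\sum_i\sigma_i^3+12\sigma\sum_i\sigma_i^2-8\sigma^3.
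$$

Newton's identities $S_1=-\alpha_1$ and $S_3=-\alpha_1^3+3(\alpha_1\alpha_2-\alpha_3)$ now yield

$$
\alpha_1=\sigma,\qquad \alpha_1\alpha_2-\alpha_3=\Omega-\Gamma. \tag{15}
$$

By the Routh–Hurwitz criterion and continuity, a real monic polynomial with all roots in the closed left half-plane has $\alpha_1\ge0$ and $\alpha_1\alpha_2\ge\alpha_3$. This proves (a).

For (b), let $\delta\in\Delta$ and define nonnegative frequencies by

$$
\omega_1=0,\qquad \omega_{g+1}^2=\omega_g^2+\frac{\Omega\,\delta_g}{\sigma_{g+1}+\dots+\sigma_n}.
$$

Then $\sum_i\sigma_i\omega_i^2=\Omega$. Give unit 1 the characteristic polynomial $s-\sigma_1$, and unit $i\ge2$ the polynomial $s^2-\sigma_is+\omega_i^2$. Thus $N=2n-1$, and

$$
V_i=\frac{s^2+\sigma_is+\omega_i^2}{s^2-\sigma_is+\omega_i^2},
$$

with the factor $s$ cancelled when $\omega_i=0$. The polynomial $\chi_{\mathrm c}$ and identity (15) extend to all of $\Delta$ by continuity. In the open left half-plane, $\chi_{\mathrm c}$ and $D_\delta=D$ have the same zeros.

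Properties (P1) and (P2) hold. In the closed left half-plane, $|V_l|\le1$ for every $l$, so $\operatorname{Re}D\le\operatorname{Re}V_i$. At $s=-\eta+\mathrm j\omega_i$,

$$
\Big|\frac{V_i+1}{V_i-1}\Big|=\frac{\eta\,|s+\mathrm j\omega_i|}{\sigma_i|s|}\le\frac{2\eta}{\sigma_i}.
$$

Hence $\operatorname{Re}D\le-1+4\eta/\sigma_i$ there, which proves (P3).

Next, consider the arc of the imaginary axis that runs upward from $\mathrm j\omega_n$, through infinity, to $-\mathrm j\omega_n$. For $\omega>\omega_n$, every $V_i(\mathrm j\omega)$ has negative imaginary part. So the image of the arc under $D$ starts in the left half-plane, passes below zero to $D(\infty)=1$, and returns symmetrically above zero. Once closed by a segment, it has winding number one. This remains true when the arc is shifted slightly to the left. The number of roots of $\chi_{\mathrm c}$ in the open left half-plane is therefore

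$$
1+2\sum_{g=1}^{n-1}\mathrm{ind}_g(\delta). \tag{16}
$$

We show that this number exceeds one. It is at least one because $S_1<0$. If it equals one, then

$$
\chi_{\mathrm c}=(s+\rho)\big(s^{N-1}-\beta_1s^{N-2}+\beta_2s^{N-3}-\beta_3s^{N-4}+\cdots\big),
$$

where $\rho>0$ and the second factor has all its roots in the closed right half-plane. The Routh–Hurwitz inequalities for the reflected factor give $\beta_1\ge0$ and $\beta_1\beta_2\ge\beta_3$. Expanding the product, we get

$$
\alpha_1\alpha_2-\alpha_3=-\rho\beta_1\alpha_1-(\beta_1\beta_2-\beta_3)\le0,
$$

which contradicts (15).

Thus $\sum_g\mathrm{ind}_g(\delta)>0$ on $\Delta$. Lemma 3 gives a point at which $\omega_2,\dots,\omega_n>0$ and (16) is at least $2n-1=N$. Observable realizations of the corresponding polynomials prove (b). $\square$

For units of order at most two with all modes unstable and equal $\sigma_i$, let $\bar\omega^2=\frac1n\sum_i\omega_i^2$. The condition $\Omega>\Gamma$ becomes

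$$
\sigma<\bar\omega\sqrt{\frac{3}{(1-1/n)(7-5/n)}}.
$$

As $n$ grows, the attainable entropy rate approaches $\sqrt{3/7}$ times the root-mean-square natural frequency.

### A measured subsystem with dynamics

The exact regions above rely on a junction without hold-up. A cruder limit holds when the units discharge into a dynamic subsystem,

$$
x^0_{k+1}=A_0x^0_k+\varepsilon G\sum_ic_ix^i_k+w^0_k,\qquad y_k=c_0x^0_k+v_k,
$$

where $y_k$ is scalar, $(A_0,c_0)$ is detectable and $c_0G=1$.

Fix a tuning. The gains of the units are unchanged. For subsystem $0$, recursion (3) is the ordinary Kalman recursion. Its limiting gain $L_0$ is independent of $\varepsilon$, and $F_{00}=(I-L_0c_0)A_0$ is Schur. Define

$$
\psi(z)=1+c_0A_0(zI-F_{00})^{-1}(I-L_0c_0)G.
$$

**Proposition 2.** *If $\min_{|z|=1}|\psi(z)|\cdot\sum_i(1-M_i^{-1})>1$, then for all sufficiently small $\varepsilon$, the limiting error matrix of the DKF has at least $N$ eigenvalues outside the closed unit disc.*

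**Proof.** Let $p_0=\det(zI-F_{00})$, let $m_0$ be its degree, and put $E=\sum_i(1-W_i)$. Taking a Schur complement shows that the error matrix has characteristic polynomial

$$
p_0\,a\,\big[1+\psi\,c(zI-\mathbf A)^{-1}\ell\big].
$$

By Proposition 1, this converges to $a^{\mathrm s}a^{\mathrm u}(p_0-p_0\psi E)$.

On the closed disc, $\operatorname{Re}E\ge\sum_i(1-b_i)>0$. Hence $E$ has no zeros there, and $|p_0\psi E|>|p_0|$ on the circle. The function $p_0\psi$ is a polynomial of degree $m_0$. By Rouché's theorem, $p_0-p_0\psi E$ has at most $m_0$ zeros in the closed disc. The monic polynomial $a^{\mathrm u}(p_0-p_0\psi E)$ has degree $N+m_0$, so at least $N$ of its roots lie outside. Continuity of roots completes the proof. $\square$

## Applications

### Case study I: units with equal measures

For antistable units with $M_i=\lambda$, Theorem 2 gives the following suprema of $\lambda$.

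| Number of units | DKF, any tuning | Any locally stable constant gains |
|---|---|---|
| 2 | $\sqrt3$ | $1+\sqrt2$ |
| 3 | $(1+\sqrt3)/2\approx1.366$ | $\approx1.678$ |
| 4 | $\approx1.244$ | $\approx1.444$ |

Take three units with characteristic polynomials $z-\lambda$, $z^2+\lambda$ and $z+\lambda$. Then (9) gives

$$
\chi(z)=z^4+(\lambda^2-2+\lambda^{-1})z^2+\lambda(2\lambda^2-3).
$$

At $\lambda=4/3$, all roots have modulus $(20/27)^{1/4}\approx0.928$, so the weakly coupled DKF is stable.

At $\lambda=1.4$, the DKF is unstable for every coupling strength and tuning. However, the locally stable gains from the proof of Theorem 2, with $t_i=49/72$, give the stable polynomial $z^2(z^2+0.28)$.

At $\lambda=1.7$, inequality (11) fails. Every stabilizing constant gain then leaves some block $F_{ii}$ that is not Schur. The centralized Kalman filter is stable in all three cases.

### Case study II: two rapidly sampled units

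Take continuous-time units with characteristic polynomials $s-1$ and $s^2-s+\omega^2$, where $\omega>0$. Here $\Omega=\omega^2$ and $\Gamma=6$. Direct calculation gives

$$
\chi_{\mathrm c}(s)=s^3+2s^2+(\omega^2-3)s+\omega^2.
$$

All its roots lie in the open left half-plane exactly when $\omega^2>6$, in agreement with Theorem 3.

### Case study III: four sensors

Capacity is not additive over sensors. Take any $n\ge2$ and $\lambda>\sqrt2$, and put

$$
\kappa=1-\lambda^{-2},\qquad \vartheta=\frac1{n\kappa}<1,\qquad \zeta=e^{2\pi\mathrm j/n}.
$$

In (1), give each unit a state in $\mathbb R^2\cong\mathbb C$, and give the junction a fully measured state in $\mathbb R^4\cong\mathbb C^2$. In complex notation, set

$$
A_i=\lambda\zeta^i,\qquad c_i=\mathrm{col}\{\sqrt\vartheta,\ \sqrt{1-\vartheta}\,\zeta^{-i}\},
$$

and use identity weights.

Each $c_i$ is an isometry. Hence (4) has the solution $X_i=xI$, where $x>0$ solves $x=\lambda^2x/(1+x)+\varepsilon^2$. The scaled gain is $\ell_i=\frac{x}{1+x}A_ic_i^*$. As $\varepsilon\to0$, we have $x/(1+x)\to\kappa$, so $F$ tends to $\mathbf A(I-\kappa c^*c)$.

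Use the orthonormal basis $u_m=n^{-1/2}\mathrm{col}\{\zeta^{im}\}_{i=1}^n$, with $m$ taken modulo $n$. Then

$$
\mathbf Au_m=\lambda u_{m+1},\qquad \kappa c^*c=u_0u_0^*+(n\kappa-1)u_1u_1^*.
$$

The limit of $F$ is a weighted cyclic shift that annihilates $u_0$, so it is nilpotent. The DKF is therefore stable for all sufficiently small $\varepsilon$, although both $n$ and the measures $M_i=\lambda^2$ can be arbitrarily large. The example depends on the precise choice of $\vartheta$, and we claim no uniform robustness for it.

## Conclusions

For antistable units that share one measured junction, we determined exactly which Mahler measures the partition-based DKF can track. We also determined how much is gained by redesigning its constant gains while keeping each local filter stable. For many mildly unstable units, the gain is from $0.7388$ to $1.2785$ nats per sample. Weakening the coupling does not relax these limits, and under weak coupling, fast sampling leads to a sharp bound in terms of natural frequencies.

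The necessary conditions hold for every placement of the frequencies, while attainability requires a suitable placement. The results do not cover local filters with additional states or persistently time-varying gains. Whether a finite limit holds with two or three sensors remains open.

## Literature Cited

1. Li X, Law AWK, Yin X. Partition-based distributed extended Kalman filter for large-scale nonlinear processes with application to chemical and wastewater treatment processes. arXiv:2404.06738, 2024.
2. Farina M, Carli R. Partition-based distributed Kalman filter with plug and play features. arXiv:1507.06820, 2015.
3. Hu Z, Chen B, Wang J, Ho DWC, Zhang WA, Yu L. Stability analysis of distributed estimators for large-scale interconnected systems: time-varying and time-invariant cases. arXiv:2411.06380, 2024.
4. Pogorelyuk L, Rowley CW, Kasdin NJ. An efficient approximation of the Kalman filter for multiple systems coupled via low-dimensional stochastic input. arXiv:1911.10443, 2019.
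5. Cheng X, Sanz-Alonso D, Waniorek N. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
6. Braslavsky JH, Middleton RH, Freudenberg JS. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Transactions on Automatic Control*. 2007;52(8):1391–1403.
7. Zafzouf G, Nair GN, Farokhi F. Uniformly bounded state estimation over multiple access channels. arXiv:2002.03294, 2020.
8. Das S, Moura JMF. Consensus+innovations distributed Kalman filter with optimized gains. arXiv:1605.06096, 2016.
9. Niederlinski A. A heuristic approach to the design of linear multivariable interacting control systems. *Automatica*. 1971;7(6):691–701.
10. Su FE. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly*. 1999;106(10):930–942.
11. Ardestanizadeh E, Minero P, Franceschetti M. LQG control approach to Gaussian broadcast channels with feedback. arXiv:1102.3214, 2011.
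12. Anderson BDO, Moore JB. *Optimal Filtering*. Prentice-Hall; 1979.
13. Knaster B, Kuratowski C, Mazurkiewicz S. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*. 1929;14:132–137.
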